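# Balanced Cycles: The Exact Limit of Learning Rate Scaling in Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rate scaling rule should turn $S$ parallel batches into fewer iterations without changing the trained model. We determine the largest speed-up that any such rule can guarantee. We work in the diffusion limit used to justify linear scaling, extended so that the product $b$ of learning rate and sharpness stays fixed. The optimal speed-up is $G(Sb)/b$ for an explicit function $G$. It equals $S$ when $Sb\le2$ and approaches $1.966\sqrt{S/b}$ at large scales. Periodic schedules come arbitrarily close to it while reproducing the whole single-batch trajectory, on non-convex losses in any dimension. No choice of learning rates does better, even with knowledge of the loss and of all future noise. In this setting, the law answers the question of Johnson et al. (2020) on whether AdaScale is nearly optimal. It is within a constant factor when $Sb$ is bounded, but it can lose a factor of order $S^{1/4}$. We also prove that AdaScale's gain need not saturate. With single-trajectory gains and a randomized input schedule, its average gain is at least $S^{1/2-o(1)}$ on losses with finitely many sharp curvatures.

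## 1 Introduction

Distributed training averages many stochastic gradients per iteration. The averaging saves time only if the learning rate grows with the number $S$ of parallel batches. Since tuning is expensive, practitioners want a rule that carries a good single-batch run over to a larger scale.

Linear scaling (Goyal et al., 2017) multiplies the learning rate by $S$, and it fails once the step becomes unstable. AdaScale (Johnson et al., 2020) multiplies it by a gain computed from the gradient's variance. In experiments, AdaScale's training curves at different scales nearly coincide when plotted against the accumulated gain. Its authors asked what this reveals about the scaling efficiency of SGD in general, and whether another algorithm could train an equally good model in fewer iterations.

In this work, we compute that efficiency exactly for methods that change only the learning rate. Let $b$ be the single-batch learning rate times the largest curvature of the loss. A constant learning rate cannot give a speed-up above $2/b$. We show that the true limit is an explicit curve $G(Sb)/b$, which grows without bound. Table 1 places it among the alternatives.

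**Table 1. Worst-case speed-ups at scale $S$.**

| Method | Speed-up | Result |
|---|---|---|
| Linear scaling | $S$ if $Sb<2$; unstable if $Sb>2$ | classical |
| AdaScale, for $4\le 1/b\le S\le1/b^2$ | $\Theta(1/b)$ | Theorem 4 |
| Best learning rate rule | $G(Sb)/b\sim1.966\sqrt{S/b}$ | Theorems 1 and 2 |
| Nesterov momentum, adjusted to $S$ | $S$ | Theorem 3 |

The proof has two main parts. A comparison lemma shows that a stable periodic schedule affects the limiting trajectory only through the first two moments of its steps, even when individual steps are far beyond the stability limit. We then solve the resulting extremal problem by logarithmic potential theory. Its dual certificate gives a lower bound for all schedules, periodic or not.

We also identify a mechanism inside AdaScale itself. Along one sharp direction, at infinite scale, its single-trajectory update is a Boole transformation. The reciprocal gains then have a stationary arcsine law, which is the limiting law of Chebyshev nodes. From this identity we derive square-root growth of the gain with any finite number of sharp curvatures (Theorem 5).

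## 2 Problem formulation

We use the limit in Proposition 2 of Johnson et al. (2020). A *problem* is a sequence, indexed by $\nu\to\infty$, of losses $F=F_\nu$, initial points $w_0$, and covariance matrices $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=V$. The dimension may depend on $\nu$. A batch gradient at $w$ is $\nabla F(w)+\sqrt\nu\,\xi$, with independent noise $\xi\sim\mathcal N(0,\Sigma)$.

Single-batch SGD takes $\nu$ steps with learning rate $\eta/\nu$. We write its iterates as $w^1_0,\dots,w^1_\nu$. At scale $S$, SGD averages $S$ batch gradients into $\bar g_t$ and updates
$$w_{t+1}=w_t-r_t\,\frac{\eta}{\nu}\,\bar g_t .\tag{1}$$
We call $r_t$ the *gain* and $\tau_t=\sum_{i<t}r_i$ the *scale-invariant iteration*. A run of $N$ iterations has *speed-up* $\nu/N$.

For a fixed smooth loss, stability is automatic in this limit, and linear scaling works at every scale. To keep the obstacle that limits real training, we let the sharpness grow with $\nu$.

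**Assumption 1 (Curvature).** $-\rho I\preceq\nabla^2F\preceq\nu\beta I$.

**Assumption 2 (Hessian regularity).** $\nabla^2F$ is Lipschitz in operator norm, with constant $o(\nu)$.

**Assumption 3 (Initial loss).** $F(w_0)-\inf F=o(\nu)$.

The positive constants $\eta,\beta,\rho,V$ and the scale $S$ are fixed. We require
$$b:=\eta\beta<2,$$
so that single-batch SGD is stable. We assume neither convexity nor a Polyak-Łojasiewicz condition. The spectrum may fill the whole allowed interval, and the Hessians need not commute.

## 3 The optimal scaling rule

We first explain which properties of a schedule matter. We then define the law, state the theorems, and discuss their scope.

### 3.1 Intuition from flat and sharp directions

In a nearly flat direction, (1) accumulates drift in proportion to $\sum r_t$ and variance in proportion to $\sum r_t^2/S$. Both must equal $\nu$ to match the single-batch run. By Cauchy-Schwarz, the speed-up is then at most $S$, and only constant gains attain this.

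In a direction of curvature $\lambda\nu\beta$, with $0<\lambda\le1$, the run multiplies the error by $\prod_t(1-\lambda br_t)$. If $Sb>2$, the constant gain $S$ makes this product explode. Shorter steps can restore stability, but unequal gains waste variance. The optimal rule trades off these two effects.

### 3.2 Definition of the rule

**Definition 1.** A list of positive gains $r_1,\dots,r_n$ is a **balanced cycle** if
$$\sum_i r_i^2=S\sum_i r_i\qquad\text{and}\qquad\Big|\prod_i(1-\lambda br_i)\Big|<1\quad\text{for all }\lambda\in(0,1].$$
The associated rule repeats the list and stops at the last $N$ with $\tau_N\le\nu$.

**Definition 2.** For $0<s\le2$, let $G(s)=s$. For $s>2$, define $G$ parametrically by
$$s=1+\frac{\cosh2y}{2\sinh^2x},\qquad G(s)=\frac{\cosh2x+\cosh2y}{\sinh2x},\qquad y\tanh y=x\coth x,\tag{2}$$
where $x,y>0$. The **optimal speed-up** is $r^*=G(Sb)/b$.

Appendix A.1 checks that $G$ is well defined and continuous. For example, $G(4.38)\approx3.61$ and $G(12.7)\approx6.72$. Letting $x\to0$ gives
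$$\frac{G(s)}{\sqrt s}\longrightarrow\frac{\sqrt2\cosh^2y_0}{\sqrt{\cosh2y_0}}=1.966\ldots,\qquad\text{where } y_0\tanh y_0=1.$$

Near-optimal cycles discretize the explicit distribution (5) below. A fraction $x/y$ of the iterations uses one long gain, which is about $1.18S$ when $Sb$ is large. The remaining iterations damp the sharp directions.

### 3.3 Theoretical results

Our first result shows that the speed-up $r^*$ can be approached while preserving the entire training trajectory.

**Theorem 1 (Balanced cycles attain the law).** *For every $\delta\in(0,1)$, there is a balanced cycle with mean gain at least $(1-\delta)r^*$. Under Assumptions 1–3, the run of any balanced cycle can be coupled with single-batch SGD so that*
$$\max_{t\le N}\|w_t-w^1_{\lfloor\tau_t\rfloor}\|+\|w_N-w^1_\nu\|\longrightarrow0\quad\text{in probability.}$$
*Suppose also that $F$ is a convex quadratic with a minimizer at distance $O(1)$ from $w_0$. Then switching to gain $1$ for the last $\delta\nu$ scale-invariant iterations gives $\mathbb EF(w_N)\le\mathbb EF(w^1_\nu)+o(1)$.*

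The cycle depends only on $S$, $b$ and $\delta$. Any validation metric that is uniformly Lipschitz in the weights has asymptotically the same training curve, in distribution, at both scales.

Our second result shows that tuning and adaptivity cannot improve on $r^*$.

**Theorem 2 (No learning rates do better).** *For every $\delta\in(0,1)$, there are $c>0$ and a convex quadratic problem with the following property. With probability tending to one, simultaneously for all $N\le(1-\delta)\nu/r^*$ and all real gains $r_0,\dots,r_{N-1}$,*
$$F(w_N)\ge\mathbb EF(w^1_\nu)+c\qquad\text{and}\qquad\|w_N-w^1_\nu\|\ge c.$$
*The second inequality holds under any coupling. The problem satisfies Assumptions 1–3, and its minimizer is at distance $O(1)$ from $w_0$.*

The gains here may be negative or unbounded, and they may be chosen after seeing the loss and all the noise. So $r^*$ is the exact threshold for reproducing the weights. On convex quadratics, it is also the exact threshold for matching the loss.

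The limit applies specifically to update (1). Momentum removes it.

**Theorem 3 (Momentum restores linear speed-up).** *Fix $\gamma\in[0,1)$ with $(1-\gamma)Sb<1$. Run Nesterov's method at scale $S$ with momentum $\gamma$ and learning rate $(1-\gamma)S\eta/\nu$. Under Assumptions 1–3, there is a coupling with $\max_{t\le\nu/S}\|w_t-w^1_{St}\|\to0$ in probability.*

### 3.4 Practical considerations

Simple cycles come close to the optimum. Take the steps $br_i$ to be the reciprocal zeros of the Chebyshev polynomial $T_n(1-2\lambda)$. Their mean is $2n$, and their second moment divided by their mean is $(4n^2+2)/3$. After slight damping, they give a speed-up near $\sqrt{3S/b}$ at large scales, which is $88\%$ of $r^*$.

Our results have limits. They fix $S$ as $\nu\to\infty$, use additive Gaussian noise and a constant single-batch learning rate, and require an upper bound on the sharpness. The order of steps within a cycle does not affect the limit, but it can strongly affect how soon the limit is reached. Theorem 2 does not cover methods that keep extra state, such as gradient accumulation or iterate averaging. We report no experiments.

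## 4 Evaluation of AdaScale

In our notation, AdaScale uses
$$r_t=\frac{1+q_t}{1/S+q_t},\qquad q_t=\frac{\mathbb E\|\nabla F(w_t)\|^2}{\nu V},\tag{3}$$
and stops when $\tau_t\ge\nu$.

**Theorem 4 (Efficiency of AdaScale).** *Under Assumptions 1–3, AdaScale's speed-up is at least*
$$\frac{S}{1+(S-1)b/2}-o(1).$$
*If $b\le1/4$ and $S\le b^{-2}$, there is a one-dimensional quadratic problem on which its speed-up is at most $4/b+o(1)$.*

AdaScale's iteration count is therefore within a constant factor of optimal when $Sb$ is bounded. At $S=b^{-2}$, however, its speed-up can be as low as $4S^{1/2}$, whereas $r^*\sim1.966\,S^{3/4}$.

At much larger scales, another effect appears. Implementations estimate the gain from a single trajectory. We idealize this by removing the expectation in (3), and we call the result *single-trajectory AdaScale*. We give it the input schedule $\mathtt{lr}(j)=U_j\eta/\nu$, with $U_j$ independent and uniform on $(0,1)$. As usual, iteration $t$ uses learning rate $r_t\cdot\mathtt{lr}(\lfloor\tau_t\rfloor)$.

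**Theorem 5 (Self-acceleration of AdaScale).** *Let $b<1$ and*
$$F(w)=\tfrac\nu2\,w^\top\Lambda w+\Phi_\nu(w).$$
*Assume that the eigenvalues of $\Lambda$ lie in a fixed finite subset of $[0,\beta]$, that $\Lambda w_0=0$, and that $\sup\|\nabla\Phi_\nu\|=o(\sqrt\nu)$. Fix $\delta>0$. For all sufficiently large $S$, and then all sufficiently large $\nu$, single-trajectory AdaScale satisfies*
$$\sup_t\mathbb E\|\Lambda w_t\|=O(S/\sqrt\nu)\qquad\text{and}\qquad\frac1N\sum_{t<N}\mathbb E\,r_t\ge S^{1/2-\delta}\quad\text{for every }N\ge S.$$

The function $\Phi_\nu$ may be non-convex. The first bound says that the sharp directions remain stable. The second says that the average gain passes $2/b$ and reaches the exponent of the worst-case law, although the algorithm sees only gradient norms. The threshold on $S$ depends on the spectrum. We do not claim that this run reproduces the single-batch trajectory.

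## 5 Relation to prior work

Analyses of constant learning rates find linear speed-up followed by saturation (Jain et al., 2018; Ma et al., 2018). McCandlish et al. (2018) model this with a hyperbola of the form that appears in Theorem 4. Square-root scaling (Krizhevsky, 2014; Hoffer et al., 2017) multiplies every step by $\sqrt S$. In our rule only the mean gain grows like $\sqrt S$, while the longest gains grow linearly. Momentum is known to extend the range of linear speed-up (Cotter et al., 2011; Shallue et al., 2019; Zhang et al., 2019; Morwani et al., 2026; Wang et al., 2026). Theorem 3 is a trajectory-level version of that fact. Theorem 2 shows that no learning rate schedule can replace momentum.

Acceleration by long steps goes back to Young (1953). Lebedev and Finogenov (1971) found stable orderings of these steps, and Agarwal et al. (2021) bounded their sensitivity to perturbations. Altschuler and Parrilo (2023) and Liu et al. (2026) treat deterministic convex and non-convex losses, respectively. With noise, Bai and Zhou (2026) study long steps for strongly convex losses. Grimmer and Shen (2026) find the minimax schedule for convex losses when the noise is large enough that short steps are optimal. Tyurin et al. (2026) and *The Sample Cost of Long Gradient Steps* (2027) study the sample cost of long steps when batch sizes can also be chosen. To our knowledge, none of these works determines the optimal speed-up at a fixed scale beyond the stability limit.

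Stabilized integrators for stiff stochastic equations (Abdulle and Cirilli, 2008) also use Chebyshev polynomials to follow a trajectory. They control where noise is injected, whereas in (1) every step carries noise in proportion to its length. Alternating long steps with damping steps is also the idea of projective integration (Gear and Kevrekidis, 2003).

Step sizes whose reciprocals are deliberately arcsine-distributed are known to accelerate gradient descent (Pronzato and Zhigljavsky, 2011; Kalousek, 2017). Van den Doel and Ascher (2012) observed that fast gradient methods behave chaotically. In Theorem 5, the arcsine law comes from AdaScale's own feedback.

Our proofs borrow potential theory with an external field (Saff and Totik, 1997), the duality and smoothing method for parabolic equations (Thomée, 2006), the energy function of Jin et al. (2018), and the Cauchy invariance of Boole maps (Letac, 1977).

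## 6 Discussion

In the limit we study, the scale $S=2/b$ ends perfect scaling for learning rate rules, but it does not end useful scaling. Far beyond it, halving the number of iterations requires four times as many parallel batches. Balanced cycles achieve this trade-off, and tuning cannot improve it in the worst case.

Two questions remain. When the Hessian's Lipschitz constant has order $\nu$, noise in sharp directions creates a visible drift toward flatter regions (Li et al., 2022). Preserving that drift may cost more than our law allows. We also do not know whether Theorem 5 holds for a constant input schedule, or uniformly over spectra.

## A Proofs

We prove three lemmas in §A.1 and then prove the theorems in order.

Put $f=F/(\nu\beta)$, $h_t=br_t$ and $V'=V/\beta^2$. Then $-(C/\nu)I\preceq\nabla^2f\preceq I$, the Hessian of $f$ is $\mu$-Lipschitz with $0<\mu\to0$, and $f(w_0)-\inf f\to0$. Update (1) becomes
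$$w_{t+1}=w_t-h_t(\nabla f(w_t)+\epsilon_t),$$
where the $\epsilon_t$ are independent centered Gaussians with $\mathbb E\|\epsilon_t\|^2=V'/(\nu S)$.

Constants $c,C>0$ never depend on $\nu$ or on the dimension. We use several times that every Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$.

### A.1 Key lemmas

We first check Definition 2. The derivative of $x\coth x$ lies in $(0,1)$. Also $y>1$, and the derivative of $y\tanh y$ exceeds $1$ there. Hence $0<y'(x)<1$, and
$$\frac{d}{dx}\log(s-1)=2y'\tanh2y-2\coth x<0.$$
As $x\to0$, we have $s\to\infty$. As $x\to\infty$, we have $y-x\to0$, so $s\to2$ and $G\to2$. Thus $G$ is well defined and continuous, and (2) gives $G(s)>2$ for $s>2$. In particular, $r^*\ge1$.

**Lemma 1 (The extremal problem).** *Let $s>0$.*

*(a) For each $\delta\in(0,1)$, there are $h_1,\dots,h_n>0$ with mean at least $(1-\delta)G(s)$ such that $\sum h_i^2=s\sum h_i$ and $|\prod(1-\lambda h_i)|<1$ on $(0,1]$.*

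*(b) There are $A,B,D>0$ with $A=G(s)(D-Bs)$, and a finite measure $\kappa\ge0$ on $[0,1]$, such that*
$$A-Dh+Bh^2+\int\log|1-\lambda h|\,\kappa(d\lambda)\ge0\qquad\text{for all }h\in\mathbb R.\tag{4}$$

*Proof.* For $s\le2$, part (b) is the inequality $(h-s)^2\ge0$. For $s<2$, the single step $h=s$ proves (a). Now let $s>2$, take $x,y$ from (2), and define
$$a=\tanh^2x,\qquad z_0=\frac{\sinh^2x}{\sinh^2x+\cosh^2y},\qquad\theta=\frac xy=\tanh x\tanh y .$$
Then $0<z_0<a<1$ and $\theta^2=(a-z_0)/(1-z_0)$.

Let $\omega$ be the arcsine probability measure on $[a,1]$. Its transform $\chi(\zeta)=\mathrm{p.v.}\!\int\omega(dz)/(\zeta-z)$ vanishes on $(a,1)$. Outside $[a,1]$ it equals $\pm((\zeta-a)(\zeta-1))^{-1/2}$, with the plus sign on the right and the minus sign on the left. If $q$ is rational without poles on $[a,1]$, then $U_q(\zeta)=\int q(z)\log|\zeta-z|\,\omega(dz)$ is continuous. Away from $a$, $1$ and the poles of $q$, it satisfies
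$$U_q'=q\chi-K_q,\qquad K_q(\zeta)=\int\frac{q(\zeta)-q(z)}{\zeta-z}\,\omega(dz).$$

*The optimal distribution.* The reciprocal steps $z=1/h$ will follow
$$\pi=\theta\,\delta_{z_0}+\frac{z-a}{z-z_0}\,\omega(dz).\tag{5}$$
Since $(a-z_0)\int\omega(dz)/(z-z_0)=\theta$, this is a probability measure. The same identity gives $K_q(\zeta)=\theta/(\zeta-z_0)$ for $q(z)=(z-a)/(z-z_0)$. Therefore $L(\lambda)=\int\log|1-\lambda/z|\,\pi(dz)$ is constant on $[a,1]$, and for $\lambda<a$,
$$L'(\lambda)=\frac{u}{\lambda-z_0},\qquad u=\sqrt{\frac{a-\lambda}{1-\lambda}}.$$
Changing variables gives $dL/du=2/(1-u^2)-2\theta^2/(\theta^2-u^2)$. Hence
$$L=\log\frac{1+u}{1-u}-\theta\log\Big|\frac{\theta+u}{\theta-u}\Big|.$$
To check the constant of integration, note that at $\lambda=0$ the right side is $2x-2\theta y=0=L(0)$. The constant does not change across $z_0$, because both sides become continuous there after subtracting $\theta\log|\lambda-z_0|$.

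Setting $u=0$ shows that $L=0$ on $[a,1]$. The sign of $L'$ shows that $L<0$ on $(0,a)$. The moments of the steps are
$$\int\frac{d\pi}{z}=-L'(0)=\frac{\sqrt a}{z_0}=G(s),\qquad\int\frac{d\pi}{z^2}=-L''(0)=G(s)\Big(\frac1{z_0}-\frac1{2a}+\frac12\Big)=sG(s).$$

*Part (b).* Choose $z_1\in(z_0,a)$ so that $q(z)=(z-z_0)(z-z_1)/z^3$ satisfies $\int_{z_0}^aq\chi=0$. Explicitly, $z_1$ is the mean of $z$ on $(z_0,a)$ under the weight $(z-z_0)|\chi(z)|/z^3$. Then $\kappa=q\,\omega$ is a positive measure, with total mass $m_0$. Expanding $q$ in powers of $1/z$ gives
$$K_q(\zeta)=-\frac{m_0}{\zeta}+\frac{D}{\zeta^2}-\frac{2B}{\zeta^3},\qquad 2B=z_0z_1\int\frac{d\omega}{z}>0,$$
for some real $D$. For $\zeta\ne0$, define
$$\varphi(\zeta)=A-\frac D\zeta+\frac B{\zeta^2}+\int\log|1-\lambda/\zeta|\,\kappa(d\lambda).$$
Then $\varphi'=K_q+U_q'=q\chi$. So $\varphi$ is constant on $[a,1]$, and we choose $A$ to make it zero there. The choice of $z_1$ then gives $\varphi(z_0)=0$. The sign of $q\chi$ shows the following.

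- On $(1,\infty)$, $\varphi$ increases from $0$ to $A$. In particular, $A>0$.
- On $(-\infty,0)$, $\varphi$ increases from $A$.
- On $(0,z_0)$, $\varphi$ decreases to $0$.
- On $(z_0,a)$, $\varphi$ first increases from $0$ and then decreases to $0$.

Thus $\varphi\ge0$, which is (4) for $h=1/\zeta$. The case $h=0$ is $A>0$. Since $\varphi$ vanishes on the support of $\pi$,
$$0=\int\varphi\,d\pi=A-DG(s)+BsG(s)+\int L\,d\kappa .$$
The last integral is zero. Hence $A=G(s)(D-Bs)$, which also gives $D>0$.

*Part (a), for $s\ge2$.* Take $\pi$ for a parameter $s'>s$ close to $s$, and replace it by $(1-\varepsilon)\pi+\varepsilon\delta_2$. The new potential is at most $\varepsilon\log(1-\lambda/2)$ on $[0,1]$. Approximate this measure weakly by uniform measures on finite lists in $[z_0,2]$.

The kernel $\log|1-\lambda/z|$ is upper semicontinuous on the compact set $[z_0,1]\times[z_0,2]$. So the approximating potentials are eventually negative on all of $[z_0,1]$. For $0<\lambda<z_0$, every factor $1-\lambda/z$ lies in $(0,1)$. The steps $h=1/z$ therefore satisfy the stability condition.

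Their mean is as close to $G(s')$ as we like, and $\sum h^2/\sum h$ is as close to $s'$ as we like. Multiply all steps by the factor less than $1$ that makes this ratio equal to $s$. This preserves stability, and continuity of $G$ completes the proof. ∎

Call an array of $O(\nu)$ nonnegative random variables *light* if its sum of squares is $O_P(1)$ and its maximum is $o_P(1)$. The noise norms $\|\epsilon_t\|$ are light, by their second and fourth moments.

**Lemma 2 (Stable cycles have small gradients).** *Suppose the steps repeat positive values $h_1,\dots,h_n$, and $P(\lambda)=\prod(1-\lambda h_i)$ satisfies $|P|<1$ on $(0,1]$. Then the norms $\|\nabla f(w_t)\|$, $t\le C\nu$, are light.*

*Proof.* Let $y_j=w_{jn}$, $g_j=\nabla f(y_j)$ and $H=\nabla^2f(y_j)$. Let $e_j$ be the sum of the noise norms in cycle $j$. Since $\nabla f$ is Lipschitz, all gradients and displacements within that cycle are $O(\|g_j\|+e_j)$. It therefore suffices to treat the $g_j$.

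Put $Q(\lambda)=(1-P(\lambda))/\lambda$. Linearizing the $n$ updates at $y_j$ gives
$$y_{j+1}-y_j=-Q(H)g_j+Z_j+O\big(\mu(\|g_j\|+e_j)^2\big),\tag{6}$$
where $Z_j$ has conditional mean zero and $\|Z_j\|\le Ce_j$.

The polynomial $Q-\lambda Q^2/2=(1-P^2)/(2\lambda)$ is positive on $[0,1]$. For large $\nu$, it is therefore at least some $c>0$ on the spectrum of $H$. A second-order expansion of $f$ now yields
$$\mathbb E[f(y_{j+1})\mid y_j]\le f(y_j)-c\|g_j\|^2+C\mu\|g_j\|^3+C/\nu.$$

Stop at the last cycle, or earlier if $\|g_j\|>c/(2C\mu)$, and call the stopping index $J$. Summing gives
$$\mathbb E[f(y_J)-\inf f]+\tfrac c2\,\mathbb E\sum_{j<J}\|g_j\|^2=O(1).$$
Since $\|g_J\|^2\le2(f(y_J)-\inf f)$, the threshold is crossed with probability $O(\mu^2)$. Hence $\sum_j\|g_j\|^2=O_P(1)$.

Equation (6) also gives $g_{j+1}=P(H)g_j+o_P(1)$ uniformly in $j$, with $\|P(H)\|\le1+C/\nu$. So $\|g_{j+1}\|\le\|g_j\|+o_P(1)$ uniformly. Fix $m$, and compare $g_j$ with the smallest of its $m$ predecessors, or with $g_0$ if $j<m$:
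$$\max_j\|g_j\|\le\|g_0\|+\Big(\frac1m\sum_j\|g_j\|^2\Big)^{1/2}+o_P(1).\tag{7}$$
Assumption 3 gives $\|g_0\|\to0$. Let $\nu\to\infty$ and then $m\to\infty$. ∎

The last lemma is deterministic. It bounds the effect of evaluating gradients at slightly wrong points.

**Lemma 3 (Comparison).** *Let $n_k$ be arbitrary vectors, and let $w(u)$ be piecewise constant on $[0,\nu)$. Suppose $z_0=x_0$ and*
$$x_{k+1}=x_k-b\nabla f(x_k)-n_k,\qquad z_{k+1}=z_k-b\int_k^{k+1}\nabla f(w(u))\,du-n_k.$$
*Define*
$$\Delta_k=\|x_{k+1}-x_k\|+\|z_{k+1}-z_k\|+\sup_{u\in[k,k+1)}\|w(u)-z_k\|,\qquad K^2=\sum_k\Delta_k^2.$$
*Then for every integer $1\le m\le\nu$, with $C$ independent of $m$,*
$$\max_{k\le\nu}\|z_k-x_k\|\le C\Big(\frac K{\sqrt m}+m\max_k\Delta_k+\mu m^2K^2\Big).$$

*Proof.* For $u\in[k,k+1)$, let $H(u)$ be the average Hessian on the segment from $x_k$ to $w(u)$. Put $H_k=\int_k^{k+1}H(u)\,du$. Then
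$$\|H(u)-H_k\|\le\mu\Delta_k,\qquad\|H_{k+1}-H_k\|\le\mu(\Delta_k+\Delta_{k+1}).$$
The error $e_k=z_k-x_k$ satisfies the exact recursion
$$e_{k+1}=(I-bH_k)e_k-b\int_k^{k+1}H(u)(w(u)-z_k)\,du.$$

Fix $\ell\le\nu$ and a unit vector $v_\ell$, and define $v_k=(I-bH_k)v_{k+1}$ for $k<\ell$. Since $b<2$, we have $\|I-bH_k\|\le1+C/\nu$, so $\|v_k\|\le C$. Unrolling the recursion gives
$$|\langle v_\ell,e_\ell\rangle|\le C\sum_{k<\ell}\|H_kv_{k+1}\|\,\Delta_k+C\mu K^2.\tag{8}$$

Every Hessian eigenvalue $\lambda$ obeys
$$(1-b\lambda)^2\le1-b(2-b)|\lambda|+C/\nu.$$
This has two consequences. First, telescoping $\|v_k\|^2$ shows that $a_k=v_{k+1}^\top|H_k|v_{k+1}$ satisfies $\sum_k a_k\le C$. Second, $|\lambda|(1-b\lambda)^{2m}\le C/m$.

For $k+m<\ell$, write
$$H_kv_{k+1}=H_k(I-bH_{k+1})\cdots(I-bH_{k+m})\,v_{k+m+1}.$$
Replace each Hessian in this product by $H_{k+m}$ and apply the second consequence. This gives
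$$\|H_kv_{k+1}\|\le C\sqrt{a_{k+m}/m}+C\mu m\sum_{i=k}^{k+m}\Delta_i.$$
The $\ell^2$ norm of the right side over $k$ is at most $C(m^{-1/2}+\mu m^2K)$. Apply Cauchy-Schwarz to these terms of (8). The remaining $m$ terms contribute at most $Cm\max_k\Delta_k$. ∎

In particular, if the $\Delta_k$ are light, then $\max_k\|z_k-x_k\|\to0$ in probability.

### A.2 Proof of Theorem 1

Lemma 1(a) with $s=Sb$ supplies the cycle, with $r_i=h_i/b$.

Now take any balanced cycle. Let $W$ be a Brownian motion with covariance $\Sigma/(\beta^2\nu)$ per unit time. Drive the single-batch run $x_k=w^1_k$ by $n_k=b(W(k+1)-W(k))$. Put $\tilde\tau_t=\sum_{i<t}r_i^2/S$, and drive the scaled run by
$$h_t\epsilon_t=b\,(W(\tilde\tau_{t+1})-W(\tilde\tau_t)).$$
Both runs have the correct law. The two clocks agree after every full cycle, so $|\tilde\tau_t-\tau_t|\le C$.

Set $w(u)=w_t$ on $[\tau_t,\tau_{t+1})$, and define $z_k$ as in Lemma 3. Then
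$$w_t=w_0-b\int_0^{\tau_t}\nabla f(w(u))\,du-bW(\tilde\tau_t),\qquad z_k=w_0-b\int_0^k\nabla f(w(u))\,du-bW(k).$$
Subtracting these expressions shows that
$$\Delta_k\le C\Big(\|\nabla f(x_k)\|+\sum_{t:\,|\tau_t-k|\le C}\|\nabla f(w_t)\|+\sup_{u\ge0,\,|u-k|\le C}\|W(u)-W(k)\|\Big).$$

The first two terms are light by Lemma 2, which also covers single-batch SGD as a cycle of length one. The third has fourth moment $O(\nu^{-2})$ by Doob's inequality, so it is light too. Lemma 3 gives $\max_k\|z_k-x_k\|\to0$. Together with $\max_k\Delta_k\to0$ and $\nu-\tau_N=O(1)$, this proves the coupling statement.

For the quadratic statement, let $H=\nabla^2f$, and let $w^*$ be the given minimizer. At the switching time, the difference between the runs is Gaussian and tends to zero in probability. By the fourth-moment bound and the Paley-Zygmund inequality, it tends to zero in $L^2$. The single-batch iterate also satisfies $\mathbb E\|w^1_k-w^*\|^2=O(1)$.

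Both runs now take $m\ge\delta\nu$ steps of size $b$. From a point $w$, the expected final excess loss is
$$\tfrac{\nu\beta}2\big\|H^{1/2}(I-bH)^m(w-w^*)\big\|^2$$
plus a noise term, and that noise term is $S$ times smaller in the scaled run. The operator $\sqrt\nu\,H^{1/2}(I-bH)^m$ has norm $O(\delta^{-1/2})$. So the displayed terms of the two runs differ by $o(1)$ in expectation. ∎

### A.3 Proof of Theorem 2

Let $s=Sb$, and take $A,B,D,\kappa$ from Lemma 1(b). Put $c_1=V'/(SB)$ and $J=4\nu^2$. For a small constant $\varepsilon$, define
$$f(y,z,u)=\frac{\varepsilon}{2\nu}\big(y^2+\|z\|^2\big)+\frac12\sum_{j=1}^J\frac jJ\,u_j^2,\qquad y\in\mathbb R,\quad z\in\mathbb R^{\nu^3},\quad u\in\mathbb R^J.$$
Start from $y_0^2=c_1D/(2\varepsilon)$, from $z=0$, and from $u_j=\nu^{-2}$ for all $j$. The noise is isotropic in $z$ and zero elsewhere. The assumptions of the theorem hold. Below, implied constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

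*A single good event.* Divide the Gram matrix of $\epsilon_0,\dots,\epsilon_{\nu-1}$ by $V'/(\nu S)$. Its expected squared Frobenius distance from the identity is at most $2/\nu$. So with probability tending to one,
$$\Big\|\sum_t\alpha_t\epsilon_t\Big\|^2=(1+o(1))\frac{V'}{\nu S}\sum_t\alpha_t^2\qquad\text{uniformly over }\alpha\in\mathbb R^\nu.$$
The same holds for the single-batch noise, with $S=1$. The rest of the argument is deterministic on these two events.

Let $R$ be the final value of $y^2+\|z\|^2$, and let $R^1$ be its single-batch counterpart. A direct computation gives
$$R^1=y_0^2-c_1b(D-Bs)+O(\varepsilon)+o(1)=y_0^2-\frac{c_1A}{r^*}+O(\varepsilon)+o(1).\tag{9}$$
The single-batch $u$-coordinates do not grow, so $\mathbb EF(w^1_\nu)=\beta\varepsilon R^1/2+o(1)$.

Now take any real steps $h_0,\dots,h_{N-1}$ with $N\le(1-\delta)\nu/r^*\le\nu$.

*Sharp directions.* If the final $u$ has norm above $\nu$, then $F(w_N)\ge\beta\nu/8$ and both conclusions hold. Otherwise, $P(\lambda)=\prod_t(1-\lambda h_t)$ satisfies $|P(j/J)|\le\nu^3$ for every $j$. Markov's polynomial inequality states that $\max|P'|\le2N^2\max|P|$ on $[0,1]$. Since the grid spacing is $1/(4\nu^2)$, it follows that $\max_{[0,1]}|P|\le2\nu^3$. Summing (4) over the steps gives
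$$\frac1\nu\sum_t(Dh_t-Bh_t^2)\le\frac{AN}{\nu}+O\Big(\frac{\log\nu}\nu\Big)\le(1-\delta)\frac A{r^*}+o(1).\tag{10}$$

*Flat directions.* Define
$$p_t=\prod_{t<i<N}(1-\varepsilon h_i/\nu),\qquad Q=\frac1\nu\sum_th_t^2p_t^2.$$
Then $R=y_0^2p_{-1}^2+(1+o(1))c_1BQ$. Telescoping and Cauchy-Schwarz give
$$1-p_t=\frac\varepsilon\nu\sum_{i>t}h_ip_i,\qquad|1-p_t|\le\varepsilon\sqrt Q.$$

Suppose first that $R\le y_0^2+1$. Since $1-p_{-1}^2\le2|1-p_{-1}|$, we obtain
$$(1+o(1))c_1BQ\le1+c_1D\sqrt Q.$$
So $Q$ is bounded independently of $\varepsilon$, and every $p_t$ equals $1+O(\varepsilon)$. Consequently,
$$Q=\frac1\nu\sum_th_t^2+O(\varepsilon),\qquad p_{-1}^2=1-\frac{2\varepsilon}\nu\sum_th_t+O(\varepsilon^2).$$
Combining these with (9) and (10),
$$R=y_0^2-\frac{c_1}\nu\sum_t(Dh_t-Bh_t^2)+O(\varepsilon)+o(1)\ge R^1+\frac{c_1A\delta}{r^*}-O(\varepsilon)-o(1).$$
If instead $R>y_0^2+1$, then (9) gives $R\ge R^1+1$ for small $\varepsilon$.

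Fix $\varepsilon$ small enough that $R\ge R^1+c'$ in both cases, for some $c'>0$. The two conclusions follow from $F(w_N)\ge\beta\varepsilon R/2$ and $\|w_N-w^1_\nu\|\ge\sqrt R-\sqrt{R^1}$. ∎

### A.4 Proof of Theorem 3

Let $\alpha=(1-\gamma)Sb<1$. Starting from $d_0=0$, the method is
$$y_t=w_t+\gamma d_t,\qquad g_t=\nabla f(y_t),\qquad d_{t+1}=\gamma d_t-\alpha(g_t+\epsilon_t),\qquad w_{t+1}=w_t+d_{t+1}.$$
Put $E_t=f(w_t)+\|d_t\|^2/(2\alpha)$. The lower curvature bound gives $f(y_t)\le f(w_t)+\gamma\langle g_t,d_t\rangle+C\|d_t\|^2/\nu$. Combining this with smoothness at $y_t$,
$$\mathbb E[E_{t+1}\mid w_t,d_t]\le E_t-\frac{\alpha(1-\alpha)}2\|g_t\|^2-\Big(\frac{1-\gamma^2}{2\alpha}-\frac C\nu\Big)\|d_t\|^2+\frac C\nu.$$
Hence $\sum_t(\|g_t\|^2+\|d_t\|^2)=O_P(1)$.

Over any fixed number of steps, $(g_t,d_t)$ therefore follows the noiseless recursion with a frozen positive semidefinite Hessian, up to a uniform error $o_P(1)$. For an eigenvalue $\lambda\in[0,1]$, this recursion has characteristic polynomial
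$$\zeta^2-(1+\gamma)(1-\alpha\lambda)\zeta+\gamma(1-\alpha\lambda).$$
Both roots have modulus at most $1$, and one has modulus at most $\sqrt\gamma$. By triangularization, the powers of the $2\times2$ iteration matrix are bounded uniformly in $\lambda$. So (7) holds for $(g_t,d_t)$ up to a constant factor, and these norms are light.

Use the Brownian motion of §A.2, and set $S\epsilon_t=W(St+S)-W(St)$. The points $p_t=w_t+\gamma d_t/(1-\gamma)$ satisfy $p_{t+1}=p_t-Sb(g_t+\epsilon_t)$. Apply Lemma 3 with $w(u)=y_t$ on $[St,St+S)$. Then $z_{St}=p_t$ and the $\Delta_k$ are light, which proves the theorem. ∎

### A.5 Proof of Theorem 4

We start from the descent calculation of Johnson et al. (2020). Smoothness and the identity $r_t^2(q_t+1/S)=r_t(1+q_t)$ give
$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\frac{bV'}{\nu}\,r_t\Big[\Big(1-\frac b2\Big)q_t-\frac b2\Big].$$
Sum over $t$, and use $\nu\le\sum r_t\le\nu+S$ and Assumption 3. The $r_t$-weighted mean of $q_t$ is then at most $b/(2-b)+o(1)$.

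The function $\psi(q)=(1/S+q)/(1+q)$ is concave and nondecreasing, and $N=\sum_t r_t\psi(q_t)$. Jensen's inequality gives
$$\frac N\nu\le\psi\Big(\frac b{2-b}\Big)+o(1)=\frac{1+(S-1)b/2}{S}+o(1).$$

For the second statement, take $f(w)=w^2/2$ and $w_0=0$. Then $q_0=0$ and
$$q_{t+1}=(1-br_t)^2q_t+\frac{b^2r_t^2}S=q_t-2br_tq_t+b^2r_t(1+q_t).$$
This implies $q_{t+1}\le q_t+b^2r_t$, so $q_N=O(\nu)$. Since $r_tq_t\le1+q_t$, it also implies
$$\frac{1+q_{t+1}}{1+q_t}\ge1-2b+b^2r_t\ge(1-2b)(1+b^2r_t)\ge2^{-4b+b^2r_t}.$$
The last step uses $b\le1/4$ and $b^2r_t\le1$. Multiplying over $t$ gives $b^2\nu\le4bN+O(\log\nu)$. ∎

### A.6 Proof of Theorem 5

In this proof, constants may depend on $\delta$ and on the spectrum, but not on $S$.

Let $1>b_1>\dots>b_k>0$ be the distinct positive eigenvalues of $M=\eta\Lambda$. The case $k=0$ is immediate. Put $g_t=\sqrt{\nu/V}\,\Lambda w_t$. Since $r_t\ge1$, every iteration reads a fresh entry $U$ of the schedule. One iteration has the form
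$$g'=g-UrM(g+\phi+\xi),\qquad r=\frac{1+q}{1/S+q},\qquad q=\|g+\phi\|^2 .\tag{11}$$
Here $\phi=\nabla\Phi_\nu/\sqrt{\nu V}$ has norm at most $S^{-1/2}$ for large $\nu$, and $\xi$ is a fresh Gaussian with $\mathbb E\|\xi\|^2=1/S$.

*Stability.* Choose $K_0$ so that $\|g\|\ge K_0$ implies $rb_1\le(1+b_1)/2$. In that region,
$$\tfrac{1-b_1}2\|g\|-\|\phi+\xi\|\le\|g'\|\le(1-Ub_k)\|g\|+\|\phi+\xi\|.\tag{12}$$
Elsewhere, $\|g'\|\le S(K_0+\|\phi+\xi\|)$. Hence $\mathbb E\|g_{t+1}\|\le(1-b_k/2)\mathbb E\|g_t\|+CS$, and so $\sup_t\mathbb E\|g_t\|\le CS$. This is the first conclusion.

*Reduction.* Put $\iota=2S^{-1/2}\log S$, and consider a window of $\lceil\log^2S\rceil$ iterations. For large $S$, with probability at least $1/2$, the window starts with $\|g\|\le S^2$ and has $\|\xi\|\le\iota/2$ throughout. Condition on such a starting state and noise sequence. The $U$'s remain independent and uniform, and $\|\phi+\xi\|\le\iota$.

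We will show that within $O(\log S)$ steps,
$$\|g\|\le C\iota\quad\text{occurs with probability at least }cS^{-\delta/2}\iota.\tag{13}$$
The gain at that time is at least $c\iota^{-2}$. Each window therefore has expected total gain at least $cS^{-\delta/2}\iota^{-1}$, which implies the second conclusion.

To prove (13), let $n_i$ be the norm of the component of $g$ in the eigenspace of $b_i$. The *ideal dynamics* are
$$n_i'=|1-Urb_i|\,n_i,\qquad r=1+\Big(\sum_in_i^2\Big)^{-1}.$$
On compact subsets of $[0,\infty)^k\setminus\{0\}$, this map is continuous, and (11) differs from it by $O(\iota)$. Choosing $U$ amounts to choosing any step $h=Ur\in(0,r)$.

*The Cauchy identity.* For $p\in(0,1)$, let
$$\psi_p(x)=(1-p)x-p/x=\big(1-p(1+x^{-2})\big)x.$$
This map sends the upper half-plane into itself and fixes the imaginary unit $\mathrm i$. Let $X$ be standard Cauchy. For $\lambda>0$, the Poisson formula gives $\mathbb Ee^{\mathrm i\lambda\psi_p(X)}=e^{\mathrm i\lambda\psi_p(\mathrm i)}=e^{-\lambda}$. So $\psi_p(X)$ is standard Cauchy for every $p$, and therefore
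$$\mathbb E\log\big|1-p(1+X^{-2})\big|=\mathbb E\log|\psi_p(X)|-\mathbb E\log|X|=0 .\tag{14}$$
The expected absolute value of this logarithm is bounded uniformly in $p$.

If only component $j$ is present, the ideal dynamics are the absolute value of the chain $x'=\psi_{Ub_j}(x)$. The Cauchy law is stationary for this chain, and it makes $1/r=x^2/(1+x^2)$ arcsine distributed. By (14), the log-multiplier $\log|1-Urb_i|$ of every other component has stationary mean zero. We use this to shrink the other components at little cost in probability.

**Claim.** *Fix $j$. There is $L\ge1$ with the following property. From any $|x|\in[1/2,3]$, with probability greater than $e^{-\delta L}$, the chain reaches a time at which $|x|\in(1/2,3)$ and $\prod_t|1-U_tr_tb_i|<e^{-L}$ for all $i\ne j$.*

*Proof of the claim.* Given $x$, the next state is uniform between $x$ and $\psi_{b_j}(x)$. Call a step a *regeneration* if $|x|\le b_j/3$ and $|x'|\in[1,2]$. Given the past and the occurrence of a regeneration, $|x'|$ is uniform on $[1,2]$.

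From every $x\ne0$, the probability $\varrho(x)$ of a future regeneration is positive, because steps near $h=1/2$ shrink $x$. If only finitely many regenerations occur, Lévy's zero-one law forces $\varrho(x_t)\to0$. This has probability zero in the stationary chain. So regenerations occur infinitely often.

The excursions of $|x|$ between regenerations are therefore independent and identically distributed. Let $Y_l\in\mathbb R^{k-1}$ be the vector of summed log-multipliers over excursion $l$, including the regeneration that ends it. It is a function of excursion $l$ and of the first state of excursion $l+1$. By (14) and Kac's formula, $Y_l$ is integrable and $\mathbb EY_l=0$.

An excursion can shrink $x$ until it is tiny, take one step very near $1/b_i$ for each $i\ne j$, and then regenerate. This makes every coordinate of $Y_l$ at most $-1$, whatever the first state of the next excursion. By compactness, it happens with conditional probability at least some $p>0$ from every first state in $[1,2]$. Pass to a sub-event $E$ whose conditional probability is exactly $p$. Then $E$ is independent of the excursion's first state.

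For $\varepsilon\in(0,1)$, tilt each excursion by the density $(1+\varepsilon\mathbf 1_E)/(1+\varepsilon p)$. First states remain uniform, so each coordinate of $Y_l$ has tilted mean at most $-\varepsilon p/2$. The relative entropy per excursion is at most the $\chi^2$ divergence, which is at most $\varepsilon^2$. The $Y_l$ are stationary and $1$-dependent. The law of large numbers and a change of measure therefore give, for large $n$,
$$\mathbb P\Big(\sum_{l\le n}Y_l\le-\varepsilon pn/4\ \text{ in every coordinate}\Big)\ge e^{-2\varepsilon^2n}.$$

Reaching a first regeneration from $[1/2,3]$ costs a constant factor in probability and adds at most a constant to the log-multipliers. Take $L=\varepsilon pn/8$, with $\varepsilon<\delta p/32$ and then $n$ large. This proves the claim.

*Transfer to the true dynamics.* For a fixed initial norm, the sequences of $U$'s that succeed in the claim without hitting $0$ form an open set. This set contains a compact subset of probability greater than $e^{-\delta L}$, on which success occurs in bounded time. By continuity, that subset also succeeds for nearby initial norms and for (11), provided that $S$ is large and the other components start below some $\varepsilon_0>0$. Finitely many such neighborhoods cover $[1/2,3]$.

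We obtain a block of bounded length that succeeds with probability at least $e^{-\delta L}$. A successful block returns $n_j$ to $[1/2,3]$ and replaces each other $n_i$ by at most $e^{-L}n_i+C\iota$. For large $S$, this is again below $\varepsilon_0$, so blocks can be repeated. We take one $\varepsilon_0$ that works for all $j$.

*Proof of (13).* We combine four stages.

1. **Reach a fixed annulus** $c_0\le\|g\|\le K_0$, for a small constant $c_0$. From $K_0<\|g\|\le S^2$, inequality (12) brings the state into this annulus within $O(\log S)$ steps, with probability at least $1/2$. If $\|g\|\le2\iota/b_k$, then (13) already holds. If $2\iota/b_k<\|g\|<c_0$, then $r\ge1/(5\|g\|^2)$ and $\|M(g+\phi+\xi)\|\ge b_k\|g\|/2$. In that case any $U\ge1/2$ gives $K_0<\|g'\|\le S^2$, which is the first case.

2. **Isolate one component.** In the ideal dynamics, choose $j$ with $n_j>0$. Take steps $h=1/2$ until the norm is tiny. Then take the steps $1/b_i$ for $i\ne j$, which remove all other components and leave $n_j$ tiny but positive. One further step sets $n_j=1$. By continuity and compactness of the annulus, the true dynamics reach $n_j\in[1/2,3]$, with all other $n_i\le\varepsilon_0$, in $O(1)$ steps with probability at least $c$.

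3. **Shrink the other components.** Run $\lceil(\log S)/(2L)\rceil$ successful blocks. This has probability at least $cS^{-\delta/2}$ and leaves $n_i\le C\iota$ for all $i\ne j$.

4. **Remove the last component.** Take $O(1)$ steps in $[1/4,1/2]$ until $rb_j\ge2$. This has probability at least $c$ and keeps $r$ bounded. With probability at least $\iota$, the next $U$ lies within $\iota$ of $1/(rb_j)$. Then $\|g\|\le C\iota$.

The four stages take $O(\log S)$ steps in total, and multiplying their probabilities gives (13). ∎
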